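# A Short Proof by Averaging of Jung's Theorem on Variational Inequality and Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung proved strong convergence of a composite iterative scheme to a point that is fixed by a nonexpansive mapping and solves the variational inequality for an inverse-strongly monotone mapping in a Hilbert space. We give a short, self-contained proof. The error is bounded in terms of a weighted mean of the iterates, and the weak cluster points of these means are common solutions, so no estimate of consecutive differences is needed. Two of the three bounded variation conditions on the parameters are weakened to convergence. When the linear operator in the scheme is self-adjoint and the contraction has a potential, the limit is the unique solution of Jung's optimization problem.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The fixed point set of $S:C\to C$ is written $F(S)$. For $A:C\to H$, put
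$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$
The problem is to approximate a point of $\Omega=F(S)\cap VI(C,A)$ when $S$ is nonexpansive and $A$ is inverse-strongly monotone.

In 2005, Iiduka and Takahashi [1] did so by applying Halpern's iteration [2] to the mappings $SP_C(I-\lambda_nA)$. Marino and Xu [3] used a contraction $f$ and a strongly positive operator $B$ to select the fixed point of a nonexpansive mapping that solves a minimization problem. In 2011, Jung [4] combined these methods in the scheme
$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu B))SP_C(x_n-\lambda_nAx_n),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nSP_C(y_n-\lambda_nAy_n),\qquad n\ge1.
\end{aligned}\tag{IS}
$$
Under conditions that include bounded variation of $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\lambda_n\}$, he proved [4, Theorem 3.1] that $\{x_n\}$ converges strongly to a solution of
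$$\min_{x\in\Omega}\ \frac\mu2\langle Bx,x\rangle+\frac12\|x-u\|^2-h(x),\tag{OP}$$
where $h$ is a potential for $\gamma f$, that is, $h'=\gamma f$.

Jung's proof has seven steps and follows a plan going back to Wittmann [5]. It compares successive iterations to obtain $\|x_{n+1}-x_n\|\to0$, and deduces that a chain of residuals tends to zero. It then identifies weak cluster points through Opial's condition and maximal monotonicity. Xu's lemma on recursive inequalities [6] is applied twice.

Shorter treatments of closely related schemes are known. Chancelier [7] handles many viscosity schemes in one framework. Suzuki [8] and Aoyama and Kimura [9] reduce viscosity and hybrid steepest descent methods to Halpern's iteration, to which the theorem of Aoyama, Kimura, Takahashi and Toyoda [10] can be applied. For general nonexpansive mappings, these routes still contain the comparison of successive iterations, either directly or inside the theorem quoted. Descent arguments in the style of Maingé [11], used recently in [12], avoid it. However, they need the iterated mapping to move each non-fixed point strictly closer to the fixed points. This fails for (IS) when, for example, $A=0$, $S=-I$ and $\beta_n=0$.

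In this paper we dispense with that comparison and with the residual estimates that follow it. Let $q$ be the expected limit and let $Gx=(I+\mu B)x-\gamma f(x)-u$. Summing the usual one-step estimate gives
$$\|x_{N+1}-q\|^2\le o(1)+\text{const}\cdot\langle Gq,q-\bar y_N\rangle,$$
where $\bar y_N$ is a weighted mean of $y_1,\dots,y_N$. It is therefore enough to locate the weak cluster points of the *means*. These lie in $\Omega$ by the telescoping argument behind the nonlinear ergodic theorems of Baillon [13] and Brézis and Browder [14]. The ingredients are classical, but we have not found them combined in this way. Apart from basic properties of projections, the proof relies only on Banach's contraction principle and the weak sequential compactness of bounded closed convex sets.

## 2. Preliminaries and Lemmas

A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction with constant $k$* if it is $k$-Lipschitz with $0<k<1$. A bounded linear operator $B$ is *strongly positive with constant* $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if
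$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
Such a mapping is Lipschitz, and expanding the square gives, for $\lambda>0$,
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.\tag{2.1}$$

The point $z=P_Cx$ of $C$ is characterized by $\langle x-z,y-z\rangle\le0$ for all $y\in C$. Consequently
$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle,\tag{2.2}$$
so $P_C$ is nonexpansive. For any mapping $A:C\to H$, the characterization also gives
$$VI(C,A)=F(P_C(I-\lambda A)),\qquad\lambda>0.\tag{2.3}$$
If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex. Indeed, it consists of the points $p\in C$ satisfying the affine inequalities $\|p-Tz\|^2-\|p-z\|^2\le0$ for all $z\in C$, as one sees by taking $z=p$.

The first lemma is standard; compare [7, Remarks 7 and 21].

**Lemma 2.1.** *Let $S:C\to C$ be nonexpansive, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and suppose that $\Omega\ne\emptyset$. For $0<\lambda<2\alpha$ and $0\le\beta<1$, the mappings*
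$$T=SP_C(I-\lambda A),\qquad U=T\circ((1-\beta)I+\beta T)$$
*are nonexpansive, and $F(U)=F(T)=\Omega$.*

*Proof.* Nonexpansiveness follows from (2.1), and $\Omega\subset F(T)\subset F(U)$ follows from (2.3). Let $Ux=x$. Then $\|x-Tx\|=\|Ux-Tx\|\le\beta\|Tx-x\|$, so $x=Tx=Sz$, where $z=P_C(x-\lambda Ax)$. For $p\in\Omega$,
$$\|x-p\|\le\|z-p\|\le\|(I-\lambda A)x-(I-\lambda A)p\|,$$
and (2.1) forces $Ax=Ap$. Now (2.2) gives $\|z-p\|^2\le\langle x-p,z-p\rangle$, whence $\|x-z\|^2\le\|x-p\|^2-\|z-p\|^2\le0$. Thus $x=z=Sx$, and $x\in\Omega$. ∎

Next we introduce the means. Let $\{a_n\}\subset[0,1)$ satisfy $\sum a_n=\infty$, and put
$$W_0=1,\qquad W_n=\frac{W_{n-1}}{1-a_n},\qquad w_n=W_n-W_{n-1}=a_nW_n.$$
Then $W_N\ge1+a_1+\dots+a_N\to\infty$. For a sequence $\{\xi_n\}$ of numbers or vectors, and for $N$ so large that $W_N>1$, define the convex combination
$$\bar\xi_N=\frac1{W_N-1}\sum_{n=1}^Nw_n\xi_n.\tag{2.4}$$
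For real sequences,
$$\bar\xi_N\to0\quad\text{if either }\ \xi_n\to0\ \text{ or }\ \sum a_n\xi_n\text{ converges}.\tag{2.5}$$
The first case holds because $W_N\to\infty$. The second is Kronecker's lemma, and follows from the first applied to $r_n=\sum_{j\ge n}a_j\xi_j$:
$$\sum_{n=1}^Nw_n\xi_n=\sum_{n=1}^NW_n(r_n-r_{n+1})=r_1+\sum_{n=1}^Nw_nr_n-W_Nr_{N+1}=o(W_N).$$

The second lemma adapts the cluster point argument of nonlinear ergodic theory [13–15] to these weights and to approximate orbits.

**Lemma 2.2.** *Suppose in addition that $a_n\to0$ and $\sum|a_{n+1}-a_n|<\infty$. Let $U:C\to C$ be nonexpansive, and let $\{y_n\}\subset C$ be bounded with $\|y_{n+1}-Uy_n\|\to0$. Then every weak cluster point $z$ of $\{\bar y_N\}$ belongs to $F(U)$.*

*Proof.* Since $C$ is closed and convex, $z\in C$. Put $\varphi_n=\|y_n-Uz\|^2$. This sequence is bounded, and
$$\varphi_{n+1}\le(\|y_n-z\|+\|y_{n+1}-Uy_n\|)^2=\|y_n-z\|^2+\varepsilon_n,\qquad\varepsilon_n\to0.$$
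Hence
$$\|z-Uz\|^2+2\langle y_n-z,z-Uz\rangle=\varphi_n-\|y_n-z\|^2\le(\varphi_n-\varphi_{n+1})+\varepsilon_n.\tag{2.6}$$
The series $\sum a_n(\varphi_n-\varphi_{n+1})$ converges, because its $n$th term equals
$$(a_n\varphi_n-a_{n+1}\varphi_{n+1})+(a_{n+1}-a_n)\varphi_{n+1}.$$
Taking means in (2.6) and using (2.5), we get
$$\|z-Uz\|^2+2\langle\bar y_N-z,z-Uz\rangle\le o(1).$$
Along a subsequence with $\bar y_N\rightharpoonup z$, this yields $Uz=z$. ∎

## 3. Main Results

The following theorem contains [4, Theorem 3.1]. The two sets of hypotheses are compared in Remark 3.2.

**Theorem 3.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone and $S:C\to C$ nonexpansive, with $\Omega=F(S)\cap VI(C,A)\neq\emptyset$. Let $u\in H$, let $B$ be a strongly positive bounded linear operator on $H$ with constant $\bar\gamma$, and let $f:C\to C$ be a contraction with constant $k$. Assume that $\mu\ge0$ and $0<\gamma k<1+\mu\bar\gamma$. Let $\{x_n\}$ and $\{y_n\}$ be sequences in $C$ satisfying* (IS), *where $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$, $\lambda_n\in(0,2\alpha)$, and*

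(i) $\alpha_n\to0$, $\ \sum\alpha_n=\infty$, $\ \sum|\alpha_{n+1}-\alpha_n|<\infty$;

(ii) $\beta_n\to\beta<1$;

(iii) $\lambda_n\to\lambda\in(0,2\alpha)$.

*Put $Gx=(I+\mu B)x-\gamma f(x)-u$. Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ such that*
$$\langle Gq,p-q\rangle\ge0,\qquad p\in\Omega.\tag{3.1}$$
*If $B$ is self-adjoint and $h$ is a potential for $\gamma f$, then $q$ is the unique solution of* (OP).

*Proof.* Put $D=I+\mu B$ and fix $\eta$ with $0<\eta<1+\mu\bar\gamma-\gamma k$. The mapping $G$ is Lipschitz, say with constant $L$, and
$$\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2,\qquad x,y\in C.\tag{3.2}$$
The point $q$ is obtained in the usual way (see [9, Lemma 2.4]). By Lemma 2.1, $\Omega$ is closed and convex. For small $t>0$, the self-mapping $P_\Omega(I-tG)$ of $\Omega$ has Lipschitz constant at most $(1-2t\eta+t^2L^2)^{1/2}<1$. By (2.3), its unique fixed point $q$ is the unique solution of (3.1).

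By the choice of $\eta$, we also have, for small $t\ge0$,
$$\|I-tD\|^2\le1-2t(1+\mu\bar\gamma)+t^2\|D\|^2\le(1-t(\eta+\gamma k))^2.$$
After discarding finitely many terms, we may therefore assume that $\|I-\alpha_nD\|\le1-\alpha_n(\eta+\gamma k)$ and $a_n:=\eta\alpha_n<1$ for all $n$. We form the means (2.4) with these $a_n$. Write $T_n=SP_C(I-\lambda_nA)$. By Lemma 2.1, $T_n$ is nonexpansive and fixes $q$.

*Step 1. We bound the error in terms of $\bar y_N$.* By (IS),
$$y_n-q+\alpha_nGq=(I-\alpha_nD)(T_nx_n-q)+\alpha_n\gamma(f(x_n)-f(q)).$$
This identity and the second line of (IS) give
$$\|y_n-q+\alpha_nGq\|\le(1-a_n)\|x_n-q\|,\qquad\|x_{n+1}-q\|\le\|y_n-q\|.\tag{3.3}$$
By induction, $\|x_n-q\|$ and $\|y_n-q\|$ are at most $\max\{\|x_1-q\|,\|Gq\|/\eta\}$. Squaring (3.3), we obtain
$$\|x_{n+1}-q\|^2\le(1-a_n)\|x_n-q\|^2+\frac{2a_n}\eta\langle Gq,q-y_n\rangle.$$
Multiply by $W_n$ and sum over $n\le N$. The sum telescopes, since $W_n(1-a_n)=W_{n-1}$. Dividing by $W_N-1$, we find that for large $N$
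$$\|x_{N+1}-q\|^2\le\frac{\|x_1-q\|^2}{W_N-1}+\frac2\eta\langle Gq,q-\bar y_N\rangle.\tag{3.4}$$

*Step 2. We show that $x_n\to q$.* Let $T$ and $U$ be the mappings of Lemma 2.1 for the limits $\lambda$ and $\beta$. We have $\|T_nx-Tx\|\le|\lambda_n-\lambda|\,\|Ax\|$. The iterates are bounded, and so are their images under $A$, $f$ and $T_n$. Thus (IS) gives, with errors tending to zero in norm,
$$x_{n+1}=(1-\beta)y_n+\beta Ty_n+o(1),\qquad y_{n+1}=Tx_{n+1}+o(1)=Uy_n+o(1).$$
By Lemmas 2.2 and 2.1, every weak cluster point of the bounded sequence $\{\bar y_N\}$ lies in $F(U)=\Omega$. Hence $\limsup_N\langle Gq,q-\bar y_N\rangle\le0$ by (3.1), and (3.4) gives $x_n\to q$.

*Step 3. We show that $q$ solves* (OP). If $B$ is self-adjoint and $h'=\gamma f$, the objective function $J$ of (OP) has gradient $G$. For $p\in\Omega$, (3.2) and (3.1) give
$$J(p)-J(q)=\int_0^1\langle G(q+t(p-q)),p-q\rangle\,dt\ge\frac\eta2\|p-q\|^2.$$
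So $q$ is the only minimizer of $J$ on $\Omega$. ∎

**Remark 3.2.** (1) Jung assumes (i), together with $0\le\beta_n<a<1$, $\lambda_n\in[c,d]\subset(0,2\alpha)$, and bounded variation of $\{\beta_n\}$ and $\{\lambda_n\}$. Sequences of bounded variation converge, so (ii) and (iii) follow. His conditions $\bar\gamma<1$ and $\gamma k<(1+\mu)\bar\gamma$ imply $\gamma k<1+\mu\bar\gamma$.

(2) That the iterates lie in $C$ is part of the meaning of (IS), since $A$ is evaluated at $x_n$ and $y_n$. We need nothing further about $C$, so the theorem applies whether the closure hypothesis in [4] is read as $C+C\subset C$ or as $C\pm C\subset C$. In the latter case $C$ is a closed subspace, and (IS) is defined for every $x_1\in C$ when $u\in C$ and $B(C)\subset C$. An operator $B$ given only on this subspace can be extended by $\bar\gamma I$ on $C^\perp$.

(3) Self-adjointness of $B$ is implicit in [4], where it is used in formula (3.1). Our proof of convergence does not need it, but the assertion about (OP) is false without it. Take $C=H=\mathbb R^2$, $S=I$, $A=0$, $f=0$, $h=0$, $\mu=1$, $u\ne0$ and $B=I+R$, where $R$ is a rotation through a right angle. The limit is $(2I+R)^{-1}u$, whereas the minimizer is $u/2$.

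**Remark 3.3.** The proof also covers the alternative conditions in [4, Remark 4.3]. Replace the last condition in (i) by $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$, where $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. This includes the case $\alpha_n/\alpha_{n+1}\to1$. In Lemma 2.2 we can then write $(a_n-a_{n-1})\varphi_n=a_n\delta_n+\tau_n$ for $n\ge2$, with $\delta_n\to0$ and $\sum|\tau_n|<\infty$. The series with terms
$$a_n(\varphi_n-\varphi_{n+1}-\delta_n)=(a_{n-1}\varphi_n-a_n\varphi_{n+1})+\tau_n$$
converges. By (2.5), the means of $\varphi_n-\varphi_{n+1}$ again tend to zero, and the rest of the proof is unchanged.

## 4. Applications

The choices $A=0$ and $S=I$ in Theorem 3.1 give Corollaries 3.2 and 3.3 of [4], respectively. We record versions of Jung's two other applications, obtained by his substitutions. In both, $S,B,f,u,\mu,\gamma,\{\alpha_n\}$ and $\{\beta_n\}$ are as in Theorem 3.1, $B$ is self-adjoint, and $h$ is a potential for $\gamma f$.

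For $0\le\kappa<1$, a mapping $V:C\to C$ is *$\kappa$-strictly pseudocontractive* if
$$\|Vx-Vy\|^2\le\|x-y\|^2+\kappa\|(I-V)x-(I-V)y\|^2,\qquad x,y\in C.\tag{4.1}$$

**Theorem 4.1.** *Let $V$ be $\kappa$-strictly pseudocontractive with $F(S)\cap F(V)\ne\emptyset$, and let $\{\lambda_n\}\subset(0,1-\kappa)$ converge to a point of that interval. Suppose that $\{x_n\},\{y_n\}\subset C$ satisfy* (IS) *with $(1-\lambda_n)I+\lambda_nV$ in place of $P_C(I-\lambda_nA)$. Then $\{x_n\}$ converges strongly to the unique solution of* (OP) *with $\Omega=F(S)\cap F(V)$.*

*Proof.* Expanding (4.1) shows that $A=I-V$ is $\frac{1-\kappa}2$-inverse-strongly monotone. By convexity of $C$, we have $P_C(I-\lambda_nA)=(1-\lambda_n)I+\lambda_nV$. Hence $VI(C,A)=F(V)$ by (2.3), and Theorem 3.1 applies. ∎

**Theorem 4.2.** *Let $C=H$, let $A:H\to H$ be $\alpha$-inverse-strongly monotone with $F(S)\cap A^{-1}0\ne\emptyset$, and let $\{\lambda_n\}\subset(0,2\alpha)$ satisfy* (iii). *For every $x_1\in H$, the sequence $\{x_n\}$ defined by* (IS) *converges strongly to the unique solution of* (OP) *with $\Omega=F(S)\cap A^{-1}0$.*

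*Proof.* This is the case $C=H$ of Theorem 3.1, in which $P_C=I$ and $VI(C,A)=A^{-1}0$. ∎
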